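# The Horizon of Label-Free Adaptation under Schema Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed table gains and loses columns until none of those ever seen with a label remains. We determine how long the original labels stay informative. The operator knows the labeled law of the first schema and the unlabeled joint law of every two consecutive schemas. The *schema wall* is the smallest error this information guarantees on the last schema. Our main theorem finds its limit for wide tables that fit a smooth latent-variable model. If columns live for order $D$ replacements, nothing is lost during $o(D^{3/2})$ replacements, and everything is lost on scales longer than $D^{3/2}$. At the critical scale, the identified set converges to an explicit transport ball whose speed limit is the Gaussian isoperimetric profile. The columns enter only through their Fisher information weighted by the cube of their lifetimes. We also give an exact formula for every Gaussian schema history, a non-asymptotic decay bound, and an anytime-valid error certificate.

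## 1 Introduction

A prediction task often outlives its columns. Sensors are replaced, features are redefined, and questionnaire items are retired. Each change is small, and unlabeled rows show how the new column relates to the old ones, so the operator can carry a classifier across it without new labels. Eventually the classifier depends only on columns that were never observed with a label.

Wang et al. (2026) use partial identification to study adaptation on a fixed covariate space. Their *wall* measures what unlabeled data leave undetermined, and its height is set by an assumed drift budget. They single out drift of the covariate space itself as the area's deepest open formal gap. We study that setting and ask: *after how many column replacements do the original labels stop guaranteeing anything?* No budget is needed here, because the observable laws determine the wall. The answer has three parts.

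**The anatomy** (Section 4) reduces the wall to a minimum cut. The best possible guarantee comes from a chain of classifiers, one per schema, that starts accurate and rarely changes its prediction. For Gaussian tables we solve this problem exactly.

**The boundary** (Section 5) contains the main theorem, a scaling limit for the identified set under column turnover. In the one-factor Gaussian model with a probit label, the wall after $T$ replacements is

$$
\min\Bigg\{\frac12,\ e_0+\frac T\pi\sqrt{\frac{12}{\sum_j\alpha_jL_j^3I_j}}\Bigg\}+o(1).\tag{1}
$$

Here $e_0$ is the Bayes error given the factor, and a fraction $\alpha_j$ of the arriving columns has lifetime $L_j$ and Fisher information $I_j$. A table of $D$ columns replaced in order therefore survives order $\sqrt D$ complete turnovers and no more. The theorem covers mixed discrete and continuous columns, any latent dimension, and any dependence of the label on the latent variable.

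**Beyond the boundary** (Section 6) turns these results into a certificate and a relabeling schedule.

The contributions are as follows.

1. **How long labels last.** The critical scale $D^{3/2}$, the limiting identified set, and the limiting minimax error (Theorem 5.1), together with a non-asymptotic bound under weaker assumptions (Theorem 5.5).
2. **What can be computed exactly.** A formula for the wall of every Gaussian schema history, valid against non-Gaussian alternatives and nonlinear classifiers (Theorem 4.2).
3. **What can be certified.** An error bound whose sampling cost does not grow with the number of schema changes (Proposition 6.1).

## 2 Related Work

*Evolving Features and Gradual Shift.* Hou et al. (2017) use an overlap period to learn a map between old and new features, and they continue to receive labels. Evolving item banks are calibrated within an assumed latent model (Jewsbury et al., 2026). Gradual domain adaptation bounds the error of self-training when consecutive labeled laws on one space are assumed close (Kumar et al., 2020; He et al., 2023). Bounding error by disagreement is standard (Ben-David et al., 2010). We know of no earlier result that gives even the order of the identification horizon under column turnover.

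*Partial Identification from Overlapping Marginals.* Our identified set extends the data-combination problem of Cross and Manski (2002) to a chain of data sets. Gluing consistent marginals goes back to Vorob'ev (1962), and dual bounds for overlapping marginals are treated by Rüschendorf (1991). Wald and Globerson (2017) connect probability bounds on a discrete chain to maximum flow, and Blum and Chawla (2001) classify by minimum cuts. Proposition 4.1 is an instance of this duality and serves as a tool. The new work lies in evaluating the cut.

*Gaussian Geometry and Continuum Limits.* Sums of angles govern positive definite completion on a cycle (Barrett et al., 1993). Kindler and O'Donnell (2012) add disagreements along Gaussian rotations. Theorem 4.2 draws on both ideas. Theorem 5.1 follows the compactness-and-recovery scheme used for graph cuts by García Trillos and Slepčev (2016), but our covariate dimension diverges and the effective cost has to be found. The limit is a transport problem with nonlinear mobility, in the spirit of Dolbeault et al. (2009). Its constraint set is the Gaussian lift zonoid (Koshevoy and Mosler, 1998).

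## 3 Setting, Protocol, and Conventions

*Schemas and Observables.* A row has a label $Y\in\{-1,1\}$ and descriptions $X_0,\dots,X_T$ under successive schemas, each in a Polish space. The population does not change. The operator knows:

- (O1) the law of $(X_0,Y)$;
- (O2) for $1\le t\le T$, the law of $(X_{t-1},X_t)$, called *link* $t$.

A link is observed whenever new columns are added before old ones are dropped. Different links are sampled on independent rows.

*Worlds and the Wall.* A *world* is any law $Q$ of $(Y,X_0,\dots,X_T)$ with these marginals. We fix one *reference world* and write $P$ and $\mathbb E$ for it. The identified set is

$$
\mathcal I_T=\{m=\mathbb E_Q[Y\mid X_T=\cdot\,]:Q\text{ a world}\}.
$$

A randomized classifier is described by its mean output $f(X_T)\in[-1,1]$, and its error is $\frac12(1-\mathbb E[mf])$. The *schema wall* is

$$
\mathcal E_T=\inf_{|f|\le1}\ \sup_{m\in\mathcal I_T}\tfrac12\big(1-\mathbb E[mf]\big).
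$$

All worlds generate the same data. Averaging over the data shows that no learner has worst-case expected error below $\mathcal E_T$, at any sample size. We write $e_\infty=\frac12(1-|\mathbb EY|)$ for the error of the best constant classifier.

*Standard Tools.* We use three facts repeatedly.

- *Minimax* (Fan, 1953). Let a function on a product of two convex sets be affine in each argument. If the first set is compact and the function is continuous in that argument, then $\min\sup=\sup\min$.
- *Gluing.* Laws of $(X_{t-1},X_t,W)$ that agree on each shared pair $(X_t,W)$ have a joint extension, obtained by drawing $X_t$ given $(X_{t-1},W)$ successively. The extension is Gaussian if the pieces are.
- *Sheppard's formula.* Two centered jointly Gaussian variables with correlation $\cos\theta$, $\theta\in[0,\pi]$, differ in sign with probability $\theta/\pi$.

### 3.1 Standing Assumptions

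Section 5 uses the following conditions. They describe the reference world, and so the observable laws. **Competing worlds need not satisfy them.**

- **(A0) Turnover.** Column $\xi_i$, $i\in\mathbb Z$, arrives at step $i$ and has lifetime $L_i\ge1$. Thus $X_t=(\xi_i)_{i\in A_t}$ with $A_t=\{i:i\le t<i+L_i\}$. Link $t$ involves the columns $B_t=\{i:i\le t\le i+L_i\}$.
- **(A1) Latent variable.** $U\in\mathbb R^d$ has a smooth positive density $\rho$. Given $U$, the label and all columns are independent. The function $a_0(u)=\mathbb E[Y\mid U=u]$ is arbitrary.
- **(A2) Column types.** Each column has one of finitely many types $j=j(i)$. Given $U=u$, type $j$ has density proportional to $e^{\theta_j(u)\cdot x}$ with respect to a fixed measure on a Euclidean space. The map $\theta_j$ is smooth, with values in the interior of the natural parameter space. Write $\mu_j$, $\Sigma_j$, and $I_j=\theta_j'^{\top}\Sigma_j\theta_j'$ for the mean, covariance, and Fisher information. The stacked map $\mu=(\mu_j)_j$ is a smooth embedding of $\mathbb R^d$.
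- **(A3) Schedule.** $L_i=\lceil\lambda_{j(i)}D\rceil$ with $\lambda_j>0$. Each of $[1,n]$ and $[-n,0]$ contains $\alpha_jn+o(n^{2/3})$ indices of type $j$, where $\alpha_j>0$.
- **(A4) Integrability.** Define $\kappa_j=\alpha_j\lambda_j^3$ and the *effective information*
$$I(u)=\sum_j\kappa_jI_j(u).$$
Both $\sum_j\operatorname{tr}\Sigma_j$ and $\|I^{-1/2}\|_{\rm op}$ are $\rho$-integrable.

The matrix $I$ is invertible because $\mu'=(\Sigma_j\theta_j')_j$ is injective. Linear factor models, logistic item-response models, and tables mixing the two all qualify when $U$ is Gaussian and the loadings span $\mathbb R^d$. Periodic type sequences satisfy (A3), as do almost all i.i.d. ones. Only $D$ and $T$ vary in the limits below.

*Notation.* $\mathbb E_u$ is expectation given $U=u$, and $\bar f(u)=\mathbb E_uf$ is the *latent profile* of $f$. We write $\langle a,g\rangle=\int ag\rho$ and $\|g\|=\int|g|\rho$. Weak convergence of bounded functions means weak-$*$ convergence in $L^\infty$.

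## 4 The Anatomy of a Transfer Guarantee

### 4.1 Chains of Classifiers

A *chain* $\mathbf f$ is a sequence of bounded functions $f_t=f_t(X_t)$, $0\le t\le T$. Its *cost* $C(\mathbf f)=\sum_{t=1}^T\mathbb E|f_t-f_{t-1}|$ depends only on the links.

**Proposition 4.1 (Cut duality).** *The set $\mathcal I_T$ is convex and weakly compact. For $|f|\le1$,*

$$
\min_{m\in\mathcal I_T}\mathbb E[mf]=\sup_{\mathbf f}\big\{\mathbb E[Yf_0]-C(\mathbf f)-\mathbb E|f_T-f|\big\},\tag{2}
$$

*and the supremum may be restricted to $|f_t|\le1$. Moreover,*

$$
1-2\mathcal E_T=\min_{m\in\mathcal I_T}\mathbb E|m|=\sup_{|f_t|\le1}\big\{\mathbb E[Yf_0]-C(\mathbf f)\big\}.\tag{3}
$$

*In terms of $\pm1$-valued classifiers,*

$$
\mathcal E_T=\inf_{h_0,\dots,h_T}\Big\{P(h_0\ne Y)+\sum_{t=1}^TP(h_t\ne h_{t-1})\Big\}.\tag{4}
$$

*Proof.* Put $z_0=\mathbb E[Y\mid X_0]$. A world gives functions $z_t=\mathbb E_Q[Y\mid X_{t-1},X_t]$ and $z_{T+1}=m$, bounded by one, with

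$$
\mathbb E[z_t-z_{t+1}\mid X_t]=0,\qquad 0\le t\le T.
$$

Conversely, such functions define laws of $(X_{t-1},X_t,Y)$ that glue to a world. The constraints are affine and weakly closed, which gives convexity and compactness.

With multipliers $f_t$, the Lagrangian for the left side of (2) is

$$
\mathbb E[mf]+\sum_{t=0}^T\mathbb E[f_t(z_t-z_{t+1})]
=\mathbb E[Yf_0]+\sum_{t=1}^T\mathbb E[z_t(f_t-f_{t-1})]+\mathbb E[m(f-f_T)].
$$

The minimax theorem on the product of unit balls gives (2).

Write $f_t=\hat f_t+r_t$, where $\hat f_t$ is $f_t$ clipped to $[-1,1]$. Both parts are nondecreasing functions of $f_t$. The objective in (2) therefore equals that of $\hat{\mathbf f}$ plus $\mathbb E[Yr_0]-C(\mathbf r)-\mathbb E|r_T|$. The added term is at most zero by the triangle inequality, so clipping loses nothing.

Maximizing over $f$ and applying the minimax theorem again gives (3). For (4), take $h_t=\operatorname{sign}(f_t-\Theta)$ with a single $\Theta$ uniform on $[-1,1]$. Averaging over $\Theta$ preserves every term in (3). ∎

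In particular, $\mathcal E_T$ is nondecreasing in $T$ and at most $e_\infty$.

### 4.2 Gaussian Schema Histories

**Theorem 4.2 (Arcsine formula).** *Suppose every link is a centered finite-dimensional Gaussian law. Suppose also that $Y=\operatorname{sign}Z$, where $(Z,X_0)$ is centered Gaussian and $\operatorname{Var}Z=1$. Let $\mathcal H_t$ be the linear span of the coordinates of $X_t$, and set*

$$
\Lambda=\min_{v_t\in\mathcal H_t}\Big\{\|Z-v_0\|_2+\sum_{t=1}^T\|v_{t-1}-v_t\|_2\Big\}\in[0,1].
$$

*Then $\mathcal E_T=\pi^{-1}\arcsin\Lambda$.*

*Proof. Upper bound.* We may assume $\Lambda<1$, so no minimizing $v_t$ vanishes. Put $v_{-1}=Z$, and let $\vartheta_t$ be the angle between $v_{t-1}$ and $v_t$. The complex numbers $\|v_t\|_2e^{\mathrm i(\vartheta_0+\dots+\vartheta_t)}$ form a polygonal path of length $\Lambda$ starting at $1$. It stays in the disc of radius $\Lambda$ about $1$, so its total change of argument satisfies $\sum_t\vartheta_t\le\arcsin\Lambda$. Apply (4) and Sheppard's formula to $h_t=\operatorname{sign}v_t$.

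*Lower bound.* Write each norm in $\Lambda$ as a maximum over a unit ball. The minimax theorem yields $z_0\in\mathbb RZ+\mathcal H_0$ and $z_t\in\mathcal H_{t-1}+\mathcal H_t$ such that, with $z_{T+1}=0$,

$$
\|z_t\|_2\le1,\qquad z_t-z_{t+1}\perp\mathcal H_t\quad(0\le t\le T),\qquad\mathbb E[z_0Z]=\Lambda .
$$

Add independent Gaussian noise to $z_t$ to obtain $W_t$ of variance one. Then $(X_t,W_t)$ and $(X_t,W_{t+1})$ have the same law. Gluing produces a Gaussian vector $(Z,W,X_0,\dots,X_T)$ with the required marginals, in which $W$ is independent of $X_T$ and $\mathbb E[ZW]=\Lambda$.

In this world the projection of $Z$ on $\mathcal H_T$ has norm $r\le\sqrt{1-\Lambda^2}$. The Bayes error given $X_T$ is thus $\pi^{-1}\arccos r\ge\pi^{-1}\arcsin\Lambda$. ∎

## 5 The Boundary: How Long Labels Can and Cannot Last

### 5.1 The Identified Set and Its Limit

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

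$$
\gamma(a)=2\varphi\Big(\Phi^{-1}\Big(\frac{1+a}2\Big)\Big),\qquad\gamma(\pm1)=0 .
$$

The *transport ball* $\mathcal B_\tau$ consists of the functions $a_\tau$, with $|a_\tau|\le1$, that can be reached from $a_0$ by measurable fields $a(s,u)$ and $b(s,u)$ satisfying

$$
\partial_s(\rho a)+\operatorname{div}(\rho b)=0,\qquad|a|\le1,\qquad\sqrt{b^\top I(u)\,b}\le\gamma(a).\tag{5}
$$

The equation is understood weakly. For all $F\in C_c^\infty([0,\tau]\times\mathbb R^d)$, with $F_s=F(s,\cdot)$,

$$
\langle a_\tau,F_\tau\rangle-\langle a_0,F_0\rangle=\int_0^\tau\!\!\int(a\,\partial_sF+b\cdot\nabla F)\,\rho\,du\,ds.
$$

**Theorem 5.1 (Three-halves law).** *Assume (A0)–(A4). Let $D\to\infty$ and $\sqrt{12}\,T/D^{3/2}\to\tau\in[0,\infty]$.*

*(i) If $0<\tau<\infty$, the latent profiles of the identified set converge to $\mathcal B_\tau$, in the sense that*

$$
\min_{m\in\mathcal I_T}\langle\bar m,g\rangle\ \longrightarrow\ \min_{a\in\mathcal B_\tau}\langle a,g\rangle\qquad\text{for every }g\in L^1(\rho).
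$$

*(ii) If $0<\tau<\infty$, then*

$$
\mathcal E_T\ \longrightarrow\ \tfrac12\Big(1-\min_{a\in\mathcal B_\tau}\|a\|\Big).
$$

*(iii) If $\tau=0$, then $\mathcal E_T\to e_0:=\frac12(1-\|a_0\|)$, the Bayes error given $U$. If $\tau=\infty$, then $\mathcal E_T\to e_\infty$.*

Every link fits the same latent model exactly, and yet the labels can move through the latent space unobserved. Condition (5) is the exact limit on that motion. Taking $g=\pm\mathbf 1_R$ in (i) gives the limiting sharp interval for the mean label in any latent region $R$.

*Proof idea.* Weight each column's likelihood score by how young the column is relative to its midlife. The resulting contrast is asymptotically Gaussian, carries almost no information about $U$, and changes slowly with $t$. It acts as a hidden velocity with which the label may be correlated. Appendix C uses this statistic to bound the cost of *every* chain from below. Appendix B attains the bound by fading each column in and out along a parabola.

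The limiting cost is as follows. For $\Gamma_u\sim\mathcal N(0,I(u))$, define

$$
\mathsf N_u(p,q)=\mathbb E\big|p+q^\top I(u)^{-1}\Gamma_u\big|,\qquad
\mathcal A(F)=\int_0^\tau\!\!\int\mathsf N_u(\partial_sF,\nabla F)\,\rho\,du\,ds .
$$

The norm $\mathsf N_u$ is nondecreasing in $|p|$, and it dominates both $|p|$ and $\sqrt{2/\pi}\,|I^{-1/2}q|$. The next two lemmas assume the hypotheses of the theorem with $0<\tau<\infty$.

**Lemma 5.2 (Attainment).** *For each $F\in C_c^\infty([0,\tau]\times\mathbb R^d)$ there are chains with*

$$
C(\mathbf f)\to\mathcal A(F),\qquad\mathbb E|f_0-F_0(U)|\to0,\qquad\mathbb E|f_T-F_\tau(U)|\to0 .
$$

**Lemma 5.3 (No chain does better).** *For any chains with $|f_t|\le1$, bounded cost, and $\bar f_T\to g'$ weakly,*

$$
\limsup\big\{\mathbb E[Yf_0]-C(\mathbf f)\big\}\le\sup_{F\in C_c^\infty,\ |F|\le1}\big\{\langle a_0,F_0\rangle-\mathcal A(F)-\|F_\tau-g'\|\big\}.
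$$

*Proof of Theorem 5.1, given the lemmas.*

*Step 1: duality for the ball.* Let $Z$ be standard normal. Among random variables $|\zeta|\le1$ with mean $a$, a sign threshold of $Z$ maximizes $\mathbb E[\zeta Z]$, with value $\gamma(a)$. By rotation invariance and convexity, the pointwise constraint set in (5) is

$$
\big\{(\mathbb E\zeta,\ \mathbb E[\zeta I^{-1}\Gamma_u]):|\zeta|\le1\big\}.\tag{6}
$$

This set is symmetric, convex, and compact, with support function $\mathsf N_u$. Hence the triples $(a_\tau,a,I^{1/2}b)$ obeying the pointwise constraints form a convex weakly compact set, and so does $\mathcal B_\tau$. Using $F$ as a multiplier for the weak equation, the minimax theorem gives

$$
h(g):=\min_{a\in\mathcal B_\tau}\langle a,g\rangle=\sup_F\big\{\langle a_0,F_0\rangle-\mathcal A(F)-\|F_\tau-g\|\big\}.\tag{7}
$$

*Step 2: part (i).* Both sides are positively homogeneous and 1-Lipschitz in $g\in L^1(\rho)$, so we may take $g\in C_c^\infty$ with $|g|\le1$. Put $g_T=\mathbb E[g(U)\mid X_T]$, so that $\langle\bar m,g\rangle=\mathbb E[mg_T]$. Lemma 5.2 with $F=g$ gives

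$$
\mathbb E|g_T-g(U)|\le2\,\mathbb E|f_T-g(U)|\to0.
$$

Now (2), Lemma 5.2, and (7) show that the lower limit in (i) is at least $h(g)$.

Conversely, take asymptotically optimal chains in (2) with $f=g_T$ and $|f_t|\le1$. Their costs are at most $2+o(1)$. Along a subsequence attaining the upper limit, $\bar f_T\to g'$ weakly, and $\liminf\mathbb E|f_T-g_T|\ge\|g'-g\|$. Lemma 5.3 bounds the upper limit by $h(g')-\|g'-g\|\le h(g)$.

*Step 3: part (ii).* Let $v(\tau)=\sup_{|F|\le1}\{\langle a_0,F_0\rangle-\mathcal A(F)\}$. We claim that

$$
\limsup(1-2\mathcal E_T)\le v(\tau)\le\min_{a\in\mathcal B_\tau}\|a\|\le\liminf(1-2\mathcal E_T).
$$

The first inequality follows from (3) and Lemma 5.3. The second follows from the weak equation and (6). For the third, take minimizers $m$ in (3). By (i) and separation, every weak limit of $\bar m$ lies in $\mathcal B_\tau$. It remains to use $\mathbb E|m|\ge\|\bar m\|$ and weak lower semicontinuity of the norm.

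*Step 4: part (iii).* The reference world gives $\mathcal E_T\ge e_0$. By monotonicity in $T$, it suffices to show that $v(0+)\ge\|a_0\|$ and $\limsup_{\tau\to\infty}v(\tau)\le|\mathbb EY|$. The first follows from time-independent $F$ approximating $\operatorname{sign}a_0$ in $L^1(\rho)$.

For the second, only $F$ with $\mathcal A(F)\le1$ matter. For such $F$, some time $s$ has $\int|I^{-1/2}\nabla F_s|\rho\le2/\tau$. Fix a ball of $\rho$-mass at least $1-\varepsilon$. The Poincaré inequality on that ball puts $F_s$ within $2\varepsilon+O_\varepsilon(1/\tau)$ of a constant in $[-1,1]$, in the norm $\|\cdot\|$. Since $\mathsf N_u(p,q)\ge|p|$,

$$
\langle a_0,F_0\rangle-\mathcal A(F)\le\langle a_0,F_s\rangle\le|\mathbb EY|+2\varepsilon+O_\varepsilon(1/\tau).\qquad∎
$$

### 5.2 The One-Factor Wall

**Corollary 5.4 (Linear loss).** *In Theorem 5.1 let $U\sim\mathcal N(0,1)$ and let $I$ be constant. Let $Y=\operatorname{sign}(U\cos\vartheta-U'\sin\vartheta)$, where $U'$ is an independent standard normal and $\vartheta=\pi e_0\in[0,\pi/2]$. Then*

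$$
\mathcal E_T\to\min\Big\{\frac12,\ e_0+\frac{\tau}{\pi\sqrt I}\Big\}.
$$

*This is formula (1).*

*Proof.* By part (iii) we may take $0<\tau<\infty$. Put $\omega=I^{-1/2}$. Time-independent $F$ approximating $\operatorname{sign}u$ give $v(\tau)\ge1-2(\vartheta+\omega\tau)/\pi$, and $F=0$ gives $v(\tau)\ge0$.

Conversely, let $U_s=U\cos\omega s+U'\sin\omega s$. Its velocity $\dot U_s\sim\mathcal N(0,I^{-1})$ is independent of $U_s$. The fields $a=\mathbb E[Y\mid U_s]$ and $b=\mathbb E[Y\dot U_s\mid U_s]$ therefore lie in (6). Differentiating $\mathbb E[YF(s,U_s)]$ gives the weak equation. By Sheppard's formula, $\|a(s,\cdot)\|=1-2(\vartheta+\omega s)/\pi$ until this reaches zero. From then on take $a=b=0$. ∎

The choice of chain affects the exponent. Suppose every lifetime is $D$ and $\xi_i=U+\mathcal N(0,1)$. The Bayes classifiers are the signs of the column sums, and consecutive sums have correlation $1-1/(D^2+D)$. That chain pays about $\sqrt2/(\pi D)$ per step in (4), so its guarantee expires after order $D$ steps. The parabolic chain lasts order $\sqrt D$ times longer.

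### 5.3 A Non-Asymptotic Bound

The upper bound on the horizon needs neither exponential families nor finitely many types, and it has no explicit dependence on $d$.

**Theorem 5.5 (Exponential decay).** *Assume (A0) and (A1), with all lifetimes at most $L$. Suppose the law of each $X_t$ given $u$ is differentiable in quadratic mean, with Fisher information at most $J\cdot\mathrm{Id}$. Suppose also that $\inf_{k\in\mathbb R}\|g-k\|\le K_\rho\int|\nabla g|\rho$ for all bounded Lipschitz $g$. Then*

$$
e_\infty-\mathcal E_T\le\frac12\exp\Big(-\frac{\lfloor T/L\rfloor}{2+3K_\rho\sqrt J}\Big).
$$

When $L$ and $J$ are of order $D$, the decay scale is again $D^{3/2}$.

*Proof.* Take a $\pm1$-valued chain and put $q=\mathbb E[1-\bar f_t(U)^2]$. Since $f_t$ and $f_{t+L}$ are independent given $U$,

$$
\mathbb E|f_t-f_{t+L}|=\mathbb E[1-\bar f_t\bar f_{t+L}]\ge q/2 .
$$

The Cramér–Rao inequality gives $|\nabla\bar f_t|^2\le J(1-\bar f_t^2)$. Let $\psi(x)=\frac4\pi\int_0^x\sqrt{1-y^2}\,dy$, so that $|\psi|\le1$ and $x\psi(x)\ge x^2$ on $[-1,1]$. Then

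$$
\mathbb E|f_t-\psi(\bar f_t)|\le q,\qquad\int|\nabla\psi(\bar f_t)|\rho\le\tfrac4\pi\sqrt J\,q.
$$

With $R=2+3K_\rho\sqrt J$, it follows that $\inf_{|k|\le1}\mathbb E|f_t-k|\le R\,\mathbb E|f_t-f_{t+L}|$.

Let $C_t$ be the cost incurred after time $t$, and put $\Delta=\mathbb E[Yf_0]-C_0-|\mathbb EY|$. Then

$$
\Delta+C_t\le\mathbb E[Yf_t]-|\mathbb EY|\le R\,(C_t-C_{t+L}).
$$

Hence $\Delta+C_{t+L}\le(1-1/R)(\Delta+C_t)$. Iterating from $\Delta+C_0\le1$ gives $\Delta\le e^{-\lfloor T/L\rfloor/R}$. By (4), the supremum of $\Delta$ over chains is $2(e_\infty-\mathcal E_T)$. ∎

Connectedness of the latent law is essential. If $U=Y$ and each column type distinguishes the two classes, every schema has a classifier with error $e^{-\Omega(D)}$. Then (4) gives $\mathcal E_T\le(2T+1)e^{-\Omega(D)}$.

## 6 Beyond the Boundary: Certificates and Label Schedules

### 6.1 The Running Certificate

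Reserve $n$ labeled rows from the first schema and $n$ fresh unlabeled rows from each link. Choose each classifier $h_t$ before seeing the rows reserved for step $t$. Let $n\hat\epsilon_t$ count the errors of $h_0$ together with the disagreements on links $1,\dots,t$.

**Proposition 6.1 (Anytime validity).** *Fix $\lambda>0$. With probability at least $1-\delta$, for all $t$ and in every world, the error of $h_t$ is at most*

$$
(1+\lambda)\Big(\hat\epsilon_t+\frac{\log(1/\delta)}{\lambda n}\Big).
$$

*Proof.* Let $\epsilon_t$ be the sum in (4) up to time $t$. It bounds the error of $h_t$ in every world. A Bernoulli$(p)$ variable $B$ has $\mathbb Ee^{-\lambda B}\le e^{-p\lambda/(1+\lambda)}$. Thus $\exp\{n\lambda(\epsilon_t/(1+\lambda)-\hat\epsilon_t)\}$ is a nonnegative supermartingale of mean at most one. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. ∎

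The certificate uses no latent model. A fitted model may be used to choose the chain without affecting validity.

### 6.2 The Price of Turnover

In the setting of Corollary 5.4, fix $\varepsilon<\frac12-e_0$. A fully labeled window keeps the wall within $\varepsilon$ of $e_0$ for asymptotically

$$
\pi\varepsilon\Big(\tfrac1{12}\sum_j\alpha_jL_j^3I_j\Big)^{1/2}
$$

replacements, where $L_j=\lambda_jD$. The width of the table is asymptotically the mean lifetime, whereas the horizon depends on the third moment. Unequal retention therefore saves labels at no cost in width. With equally informative columns, keeping one tenth of them for $5.5D$ steps and the rest for $0.5D$ multiplies the horizon by $\sqrt{16.75}\approx4.1$.

## 7 Conclusion

Schema drift creates an identification wall even when the population is stable and every observable law is known. For tables with a smooth latent structure, the wall rises on the scale $D^{3/2}$, and the transport constraint (5) describes the ambiguity at that scale. Exact agreement of every link with one latent model does not justify using that model beyond this horizon.

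The results concern binary labels and links between consecutive schemas. Restoring a retired column creates a cycle of observed marginals, which can lower the wall. Concept drift, or a redefinition with no observed overlap, enlarges the identified set. Theorem 5.1 gives no rate of convergence, and we have not determined the sample size needed to learn an optimal chain.

## Appendix A: Counting and a smooth central limit theorem

Throughout the appendices,

$$
c=\sqrt{12}\,D^{-3/2},\qquad s_t=\tau t/T,\qquad k_{t,i}=i+L_i/2-t.
$$

Thus $s_t-s_{t-1}=c(1+o(1))$.

Since $T=O(D^{3/2})$, (A3) counts the columns of each type in any relevant interval with error $o(D)$. Abel summation then gives, for $\psi\in C^1[0,1]$ and uniformly in $0\le t\le T$,

$$
\frac1D\sum_{i\in B_t,\ j(i)=j}\psi\Big(\frac{t-i}{L_i}\Big)\to\alpha_j\lambda_j\int_0^1\psi.\tag{8}
$$

Summing over the same indices, or over those in $A_t$, we obtain

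$$
\sum k_{t,i}=o(D^2),\qquad c^2\sum k_{t,i}^2\to\kappa_j,\qquad c^2\sum L_i^2\to12\kappa_j.\tag{9}
$$

The score of a column $i$ of type $j$ is $\ell_i(u)=\theta_j'(u)^\top(\xi_i-\mu_j(u))$. Under $\mathbb E_u$ it has mean zero and covariance $I_j$, and $\mathbb E_u\nabla\ell_i=-I_j$. All moments of $\ell_i$ and of its derivatives are bounded for $u$ in a compact set. Differentiation under the integral is valid by (A2).

**Lemma A.1.** *Let $W(u)=\sum_i\beta_i\ell_i(u)$, with deterministic coefficients satisfying $\max|\beta_i|\to0$ and $\sum_{j(i)=j}\beta_i^2\to\kappa_j$. Let the functions $\psi_D(u,v)$ have a common compact support and be bounded in every $C^k$. Then*

$$
\mathbb E_u\psi_D(u,W(u))-\mathbb E\psi_D(u,\Gamma_u)\to0\quad\text{in }C^1(\mathbb R^d).
$$

*Proof.* Lindeberg replacement gives uniform convergence. By interpolation, it suffices to bound the difference in $C^2$. The Gaussian term is clearly bounded.

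Let $\phi_j(u,\omega)=\mathbb E_ue^{\mathrm i\omega\cdot\ell_i(u)}$ for a column of type $j$. Its first two $u$-derivatives are $O(|\omega|^2)$. For $|\omega|\ge1$ this follows by direct differentiation. For $|\omega|\le1$ it follows because $\phi_j(u,0)=1$ and $\nabla_\omega\phi_j(u,0)=0$ for every $u$.

Since $|\phi_j|\le1$ and $\sum\beta_i^2=O(1)$, the product $\prod_i\phi_{j(i)}(u,\beta_i\omega)$ has $u$-derivatives up to order two of size $O(1+|\omega|^4)$. Fourier inversion in $v$ gives the $C^2$ bound. ∎

## Appendix B: The parabolic chain (proof of Lemma 5.2)

*Step 1: an efficient extension of $F$.* Let $\Psi(u)=I^{-1}(\kappa_j\theta_j'^\top)_j$, a row of blocks. Then

$$
\Psi\mu'=\mathrm{Id},\qquad\Psi\operatorname{diag}(\Sigma_j/\kappa_j)\Psi^\top=I^{-1}.\tag{10}
$$

By the tubular neighborhood theorem, $\mu$ has a smooth left inverse $R_0$ on an open neighborhood of its image. Define

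$$
R(x)=R_0(x)+\Psi(R_0(x))\big(x-\mu(R_0(x))\big).
$$

Then $R(\mu(u))=u$ and $R'(\mu(u))=\Psi(u)$.

Let $K$ be a compact set containing the spatial support of $F$. Choose a smooth cutoff $\chi$, compactly supported in that neighborhood and equal to one near $\mu(K)$. Then $\tilde F(s,x)=\chi(x)F(s,R(x))$ is smooth with compact support, and for every $u$,

$$
\tilde F(s,\mu(u))=F(s,u),\qquad\nabla_x\tilde F(s,\mu(u))=\Psi(u)^\top\nabla F(s,u).
$$

*Step 2: the weights.* Put

$$
w_{t,i}=\tfrac{c^2}2(t-i+1)(i+L_i-t)\quad\text{for }i\in A_t,
$$

and $w_{t,i}=0$ otherwise. Then $w_{t,i}=O(1/D)$, and $w_{t,i}-w_{t-1,i}=c^2k_{t,i}$ on $B_t$. By (8) and (9), the totals $n_{t,j}=\sum_{j(i)=j}w_{t,i}$ satisfy $n_{t,j}\to\kappa_j$ and $n_{t,j}-n_{t-1,j}=o(1/D)$. Define

$$
\hat\mu_{t,j}=\frac1{n_{t,j}}\sum_{j(i)=j}w_{t,i}\xi_i,\qquad f_t=\tilde F(s_t,\hat\mu_t).
$$

Since $\mathbb E|\hat\mu_t-\mu(U)|^2=O(1/D)$, the two endpoint claims follow.

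*Step 3: the cost.* The normalized weights of each type sum to one, so

$$
\hat\mu_{t,j}-\hat\mu_{t-1,j}=\sum_{i\in B_t,\ j(i)=j}\Big(\frac{c^2k_{t,i}}{\kappa_j}+o(D^{-2})\Big)\big(\xi_i-\mu_j(U)\big),
$$

with deterministic errors that are uniform in $t$ and $i$.

Fix $U=u$ and let $s_t\to s$. By (9) and the Lindeberg theorem, $c^{-1}(\hat\mu_t-\hat\mu_{t-1})$ converges in law to $\mathcal N(0,\operatorname{diag}(\Sigma_j/\kappa_j))$. By (10), $c^{-1}(f_t-f_{t-1})$ therefore converges in law to $\partial_sF+\nabla F^\top I^{-1}\Gamma_u$.

Because $\tilde F$ is Lipschitz, this variable has conditional second moment $O(1+\sum_j\operatorname{tr}\Sigma_j(u))$, uniformly in $t$ and $u$. Hence

$$
c^{-1}\mathbb E_u|f_t-f_{t-1}|\to\mathsf N_u(\partial_sF,\nabla F).
$$

Dominated convergence in $(s,u)$, using (A4), gives $C(\mathbf f)\to\mathcal A(F)$. ∎

## Appendix C: The hidden velocity (proof of Lemma 5.3)

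Pass to a subsequence along which the upper limit is attained and the functions $(s,u)\mapsto\bar f_{\lfloor sT/\tau\rfloor}(u)$ converge weakly to some $G$ with $|G|\le1$. For an interval $\mathcal O$, write $C(\mathcal O)=\sum_{t\ge1:\,s_t\in\mathcal O}\mathbb E|f_t-f_{t-1}|$.

*Step 1: a chain of bounded cost nearly depends on $U$ alone.* Let $\tilde f_t=f_t-\bar f_t(U)$ and $L=\max_iL_i$. Given $U$, the variables $f_t$ and $f_{t+L}$ are independent. By Jensen's inequality, $\mathbb E|f_t-f_{t+L}|$ dominates both $\mathbb E|f_t-\bar f_{t+L}|$ and $\mathbb E|\bar f_t-\bar f_{t+L}|$. Thus $\mathbb E|\tilde f_t|\le2\,\mathbb E|f_t-f_{t+L}|$. Summing, and then using $|\tilde f_t|\le2$ with Cauchy–Schwarz,

$$
\sum_{t\le T-L}\mathbb E|\tilde f_t|=O(D),\qquad\sum_{t\le T-L}(\mathbb E\tilde f_t^2)^{1/2}=O(D^{5/4}).\tag{11}
$$

*Step 2: test variables.* Fix an open interval $\mathcal O\subset(0,\tau)$ and a function $\zeta(s,u,v)\in C_c^\infty(\mathcal O\times\mathbb R^d\times\mathbb R^d)$ with $|\zeta|\le1$. Put

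$$
a(s,u)=\mathbb E\zeta(s,u,\Gamma_u),\qquad b(s,u)=\mathbb E\nabla_v\zeta(s,u,\Gamma_u)=\mathbb E[\zeta(s,u,\Gamma_u)\,I^{-1}\Gamma_u].
$$

Steps 2–4 prove that

$$
\liminf C(\mathcal O)\ge-\iint G\,\big[\partial_s(\rho a)+\operatorname{div}(\rho b)\big]\,du\,ds.\tag{12}
$$

All terms below vanish unless $U$ lies in a fixed compact set and, for large $D$, $1\le t<T-L$. The estimates are uniform there. Define

$$
V_t=c\sum_{i\in B_t}k_{t,i}\,\ell_i(U),\qquad M_t(u)=\frac{c^2}8\sum_{i\in B_t}L_i^2I_{j(i)}(u)-\frac32I(u),
$$

$$
\zeta_t(u,v)=\zeta(s_t,u,v)-\operatorname{tr}\big(M_t(u)\nabla_v^2\zeta(s_t,u,v)\big),\qquad Z_t=\zeta_t(U,V_t).
$$

The correction $M_t$ offsets the difference between arriving and departing column types. By (9), it tends to zero together with all its derivatives. In particular $|Z_t|\le1+o(1)$, so

$$
C(\mathcal O)+o(1)\ge\sum_t\mathbb E[(f_t-f_{t-1})Z_t]=\Pi_1+\Pi_2,
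$$

where

$$
\Pi_1=\sum_t\mathbb E[(\bar f_t-\bar f_{t-1})Z_t],\qquad\Pi_2=\sum_t\mathbb E[\tilde f_t(Z_t-Z_{t+1})].
$$

Lemma A.1 gives $\mathbb E_uZ_t=a(s_t,u)+o(1)$. Also $\sum_t\|\bar f_t-\bar f_{t-1}\|\le C(\mathbf f)$ is bounded. Summation by parts yields

$$
\Pi_1=\sum_t\big\langle\bar f_t,\ a(s_t,\cdot)-a(s_{t+1},\cdot)\big\rangle+o(1)\ \to\ -\iint G\,\partial_s(\rho a).
$$

*Step 3: the effect of one replacement.* Let

$$
S_t=\sum_{i\in A_t}\ell_i,\qquad W_t=c\sum_{i\in A_t}\big(k_{t,i}-\tfrac12\big)\ell_i .
$$

Then, exactly,

$$
V_t=W_t+\frac c2S_t-\frac c2\sum_{i\in B_t\setminus A_t}L_i\ell_i,\qquad
V_{t+1}=W_t-\frac c2S_t+\frac c2\sum_{i\in B_{t+1}\setminus A_t}L_i\ell_i .
$$

The last term in each identity involves boundedly many columns. Given $U$, it is centered, independent of $X_t$, and has third absolute moment $O(D^{-3/2})$. Write the two conditional covariances as $2Q_t^-$ and $2Q_t^+$. Then

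$$
Q_t^\pm=O(1/D),\qquad M_t-M_{t+1}=Q_t^--Q_t^+ .
$$

Taylor expansion, first in the last term and then in $cS_t/2$, gives

$$
\mathbb E[Z_t\mid U,X_t]=\Big[\zeta_t+\frac c2S_t\cdot\nabla_v\zeta_t+\operatorname{tr}(Q_t^-\nabla_v^2\zeta_t)\Big](U,W_t)+O\big(D^{-3/2}+c^2|S_t|^2\big).
$$

The same formula holds for $\mathbb E[Z_{t+1}\mid U,X_t]$ with $\zeta_{t+1}$, $-S_t$, and $Q_t^+$. Moreover,

$$
\zeta_t-\zeta_{t+1}=-\operatorname{tr}\big((Q_t^--Q_t^+)\nabla_v^2\zeta(s_t,\cdot,\cdot)\big)+O(D^{-3/2}).
$$

The trace terms therefore cancel up to a deterministic bound of size $o(1/D)$. With $H_t=\frac12\nabla_v(\zeta_t+\zeta_{t+1})(U,W_t)$,

$$
\mathbb E[Z_t-Z_{t+1}\mid U,X_t]=c\,S_t\cdot H_t+o(1/D)+O(c^2|S_t|^2).
$$

By (11), the first error contributes $o(1)$ to $\Pi_2$. The second contributes $O(Tc^2D)=O(D^{-1/2})$. Hence

$$
\Pi_2=c\sum_t\mathbb E[\tilde f_t\,S_t\cdot H_t]+o(1).
$$

*Step 4: integration by parts in the latent variable.* The vector $S_t$ is the $u$-gradient of the log-density of $X_t$ given $u$. Regard $H_t$ and $\tilde f_t$ as functions of $(u,X_t)$, so that $\nabla_u\tilde f_t=-\nabla\bar f_t$, and put $\bar H_t=\mathbb E_uH_t$. Integrating by parts in $u$, and once more in the term containing $\nabla\bar f_t$, gives

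$$
\mathbb E[\tilde f_t\,S_t\cdot H_t]=-\int\bar f_t\operatorname{div}(\rho\bar H_t)\,du-\int\mathbb E_u\big[\tilde f_t\operatorname{div}_u(\rho H_t)\big]\,du.\tag{13}
$$

Lemma A.1 gives $\bar H_t-b(s_t,\cdot)\to0$ in $C^1$. After multiplying by $c$ and summing over $t$, the first term of (13) tends to $-\iint G\operatorname{div}(\rho b)$.

In the second term, $|\operatorname{div}_u(\rho H_t)|=O(\rho\,(1+|\nabla_uW_t|))$. By (9), $\nabla_uW_t$ has conditional mean

$$
-c\sum_{i\in A_t}\big(k_{t,i}-\tfrac12\big)I_{j(i)}=o(\sqrt D)
$$

and conditional variance $O(1)$. By (11), the total contribution of this term is at most

$$
c\cdot o(\sqrt D)\cdot O(D)+c\cdot O(D^{5/4})=o(1).
$$

This proves (12).

*Step 5: the cost of the limit.* Fix a nonzero bump $\beta\ge0$ in $C_c^\infty(0,\infty)$. For a scalar test function $\psi(s,u)$, the choice $\zeta=\psi\,\beta(v^\top I^{-1}v)$ gives $(a,b)=(c_1\psi,0)$. For a vector test function, the choice $\zeta=(\psi\cdot v)\,\beta(v^\top I^{-1}v)$ gives $(a,b)=(0,c_2\psi)$. Here $c_1,c_2>0$ are constants, and $|\zeta|=O(\sup|\psi|)$ for supports in a fixed compact set.

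By (12) and the Riesz representation theorem, the distributional gradient of $G$ is a locally finite measure. Write it as $(p,q)\,\nu$ with $\nu\ge0$. The right side of (12) equals

$$
\int\rho\ \mathbb E\big[\zeta(s,u,\Gamma_u)\,(p+q^\top I^{-1}\Gamma_u)\big]\,d\nu .
$$

Its supremum over $|\zeta|\le1$ is the total variation of the signed measure against which $\zeta$ is integrated. Therefore

$$
\mathcal A_G(\mathcal O):=\int_{\mathcal O\times\mathbb R^d}\rho\,\mathsf N_u(p,q)\,d\nu\le\liminf C(\mathcal O).\tag{14}
$$

In particular, $\mathcal A_G$ is a finite measure on $(0,\tau)$.

*Step 6: endpoints and smoothing.* Fix $\varepsilon<\tau/4$. Let $G^\varepsilon$ be the convolution of $G$ in time with a smooth probability kernel supported in $[-\varepsilon/2,\varepsilon/2]$. The triangle inequality and (A1) give

$$
\mathbb E[Yf_0]-C([0,2\varepsilon])\le\langle a_0,\bar f_t\rangle\qquad\text{if }s_t\le2\varepsilon,
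$$

$$
\|\bar f_t-\bar f_T\|\le C([\tau-2\varepsilon,\tau])\qquad\text{if }s_t\ge\tau-2\varepsilon .
$$

Average these against the kernel, pass to weak limits, and use (14) on the middle interval. This yields

$$
\lim\{\mathbb E[Yf_0]-C(\mathbf f)\}\le\langle a_0,G^\varepsilon_\varepsilon\rangle-\mathcal A_G\big((2\varepsilon,\tau-2\varepsilon)\big)-\|G^\varepsilon_{\tau-\varepsilon}-g'\|.\tag{15}
$$

By Jensen's inequality, the cost of $G^\varepsilon$ on $[\varepsilon,\tau-\varepsilon]$, defined as in (14), is at most $\mathcal A_G((0,\tau))$. Three operations turn $G^\varepsilon$ into a smooth compactly supported $F$ with $|F|\le1$.

1. Multiply by $\chi(u/r)$, where $0\le\chi\le1$ is a smooth cutoff equal to one near zero. By (A4), this adds $O(1/r)$ to the cost.
2. Mollify in $u$ at scale $\delta$. By Jensen's inequality and continuity of the norms $\rho(u)\mathsf N_u$ on compact sets, this multiplies the cost by at most $1+o(1)$ as $\delta\to0$.
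3. Stretch time from $[\varepsilon,\tau-\varepsilon]$ to $[0,\tau]$. Since $\mathsf N_u$ is nondecreasing in $|p|$, this multiplies the cost by at most $\tau/(\tau-2\varepsilon)$.

As $\delta\to0$ and then $r\to\infty$, the endpoints $F_0$ and $F_\tau$ converge in $L^1(\rho)$ to $G^\varepsilon_\varepsilon$ and $G^\varepsilon_{\tau-\varepsilon}$. The supremum in Lemma 5.3 is thus at least the right side of (15) minus

$$
\frac{\tau}{\tau-2\varepsilon}\,\mathcal A_G\big((0,\tau)\big)-\mathcal A_G\big((2\varepsilon,\tau-2\varepsilon)\big).
$$

This difference tends to zero as $\varepsilon\to0$. ∎
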